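# Semiparametric mixtures of nonparametric regressions with many generic components

Claude

*Autonomous unpublished manuscript*

**Abstract** We study normal mixtures of $k$ nonparametric regressions when $k$ is large, the noise level $\sigma$ is small, the mixing proportions are comparable, and the covariate has fixed dimension $d$. The curves are generic: each is an arbitrary member of a Hölder ball of smoothness $s>1$ plus a polynomial with independent standard normal coefficients. Up to logarithmic factors, polynomially many observations can resolve $\sigma^{-(d+1-d/s)}$ curves and no more. Below this limit, the necessary and sufficient sample size is $k^2\max(\sigma,1/k)^{1-d/s}$, again up to logarithms. A polynomial-time estimator attains both limits. It recovers all but a vanishing fraction of the curves, on the whole domain if $s\ge 2+2/(d+1)$ and on small windows otherwise. Two further results hold, up to logarithms, when $k$ lies between $1/\sigma$ and its limit. If $s\le2$, the design density is known and $n$ exceeds the above sample size, the minimax error for most curves at most points is $(k^2\sigma^3/n)^{s/(2s+d)}+(k\sigma^{d+1})^{s/d}$. If $s\ge\max(7,d)$, that sample size is also the threshold for determining $k$ exactly.

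**Keywords** Minimax rate · Mixture of regression models · Number of components · Semiparametric mixture models · Super-resolution

## 1 Introduction

A mixture of regressions describes a population made of unobserved groups, each with its own relation between the response and the covariates. The linear version goes back to Goldfeld and Quandt (1973), and later work has removed its parametric assumptions one at a time. Young and Hunter (2010) and Huang and Yao (2012) let the proportions vary smoothly, and Huang et al. (2013) did the same for the means and variances. Xiang and Yao (2018) combined nonparametric curves with constant proportions and variances, and proved identifiability and asymptotic normality. Kitamura and Laage (2018) and Aragam and Yang (2023) relaxed the assumption of normal errors.

This theory keeps the number of components $k$ fixed. Xiang and Yao (2018) close by asking how $k$ should be chosen, what happens when it is large, and whether minimax results hold. Mixtures without covariates suggest discouraging answers. In the worst case their sample complexity is exponential in $k$ (Moitra and Valiant 2010; Heinrich and Kahn 2018; see Gassiat and Naulet 2026 for estimation of the order). In low dimension, randomly placed means do not remove the difficulty (Anderson et al. 2014). Indeed, a normal location mixture with bounded means and variance $\sigma^2$ is approximated to any polynomial accuracy by one with about $1/\sigma$ components, up to logarithms (Ghosal and van der Vaart 2007).

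In this article, we determine how far a covariate moves this barrier in the model of Xiang and Yao (2018). We assume comparable proportions, a design density bounded above and below, and generic curves of Hölder smoothness $s>1$, as defined in (2). We let $k\to\infty$, with $1/\sigma$ polynomial in $k$ and $n$ at most polynomial in $k$. To *resolve* a curve means to estimate it within $\tau=\max(\sigma,1/k)$, the larger of the noise level and the spacing of the curves. The following statements hold up to logarithmic factors.

1. Most curves can be resolved if and only if
$$k\lesssim\sigma^{-(d+1-d/s)}\qquad\text{and}\qquad n\gtrsim k^2\tau^{1-d/s}.$$
This concerns whole curves if $s\ge2+2/(d+1)$, and their restrictions to small windows otherwise. The exponent $d+1-d/s$ exceeds one, so a polynomially growing number of components may overlap at each covariate value.

2. Suppose that these two conditions hold, $k\sigma\gg1$, $s\le 2$, and the design density is known. Then the optimal error for most curves at most points is
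$$(k^2\sigma^3/n)^{s/(2s+d)}+(k\sigma^{d+1})^{s/d}.$$
The second term is a floor that no polynomial sample size removes.

3. If $k\sigma\gg1$ and $s\ge d$, then below the critical sample size whole curves cannot be estimated even within a fixed negative power of $\log k$. Nor can $k$ be distinguished from $k+1$. If the two conditions in item 1 hold and $s\ge7$, our estimator finds $k$ exactly.

The mechanism is a quantitative form of the identifiability condition of Huang et al. (2013) and Xiang and Yao (2018, Proposition 1), under which curves that meet have different slopes. When an oscillating filter is averaged along one curve, a curve that crosses it at an angle contributes almost nothing. Components therefore need to be separated only in value *or* in slope. The converse comes from counting. A curve has about $\sigma^{-d/s}$ free parameters at accuracy $\sigma$, whereas the joint density has only about $\sigma^{-d-1}$.

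The closest earlier result is that of Arias-Castro et al. (2006). For $d=1$ and $s\le2$, they found the threshold for detecting one noiseless curve among uniform points, and left noise and estimation open. Their threshold agrees with ours when $k\sigma\le1$. Our estimator borrows their linking of locally significant strips, as well as the scan of the Hough transform (Duda and Hart 1972). Random perturbation is a familiar way to express genericity for mixtures (Anderson et al. 2014). Guarantees for large $k$ exist for mixtures of linear regressions (Chen et al. 2020; arXiv:2612.50967), but they use the parametric form. We know of no earlier recovery result for a growing number of nonparametric curves.

Section 2 gives the estimators, their properties, and the matching lower bounds. Section 3 works out some special cases, and Sect. 4 lists what remains open. The proofs are in the Appendix.

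## 2 Estimation procedure and asymptotic properties

### 2.1 The mixture model with generic curves

The covariate $X$ has a density $f$ on $[0,1]^d$, and
$$Y|_{X=x}\sim\sum_{j=1}^k\pi_j\,\phi_{\sigma_j}\{y-m_j(x)\},\tag{1}$$
where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. For a constant $B$, we assume $B^{-1}\le f\le B$, $w\le\pi_j\le Bw$ and $\sigma_j\le\sigma$. The bounds $w$ and $\sigma$ are known, so $k$ is known only up to the factor $B$.

Fix $s>1$ and put $r=\lceil s\rceil-1$. Let $\mathcal P$ be the polynomials of degree at most $r$. Let $\mathcal H$ be the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,r$ are bounded by one, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant one. The curves are *generic* if
$$m_j(x)=g_j(x)+\sum_{|\alpha|\le r}\xi_{j\alpha}x^\alpha,\tag{2}$$
where $g_1,\dots,g_k\in\mathcal H$ are arbitrary and the $\xi_{j\alpha}$ are independent standard normal variables. The array $\xi$ is drawn once. Given $\xi$, the observations $(X_i,Y_i)$, $i=1,\dots,n$, are independent draws from (1). Probabilities refer to both stages.

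Two exponents will be used:
$$\beta=d+1-\frac ds=\sum_{|\alpha|\le1}\Big(1-\frac{|\alpha|}s\Big),\qquad \kappa=\sum_{|\alpha|\le r}\Big(1-\frac{|\alpha|}s\Big)\ge\beta .$$
There are at least $d(d+1)/2$ multi-indices of each order $l\ge2$. Keeping $l=2$, and then $l=2,\dots,6$, gives
$$\kappa-\frac ds\ge\beta\ \text{ if } s\ge2+\frac2{d+1},\qquad \kappa-\frac ds\ge2\beta\ \text{ if } s\ge7.\tag{3}$$

To measure recovery, take $H\in\{1,1/2,1/4,\dots\}$ and divide $[0,1]^d$ into cubes $W$ of side $H$, called *windows*. An estimator returns a list of functions for each window. A function is *$\epsilon$-accurate* for $m_j$ on $W$ if it is within $\epsilon$ of $m_j$ on at least nine tenths of the volume of $W$. Let $R(\epsilon,H)$ be the proportion of pairs $(j,W)$ for which the list has at most $k$ members, one of which is $\epsilon$-accurate for $m_j$. The case $H=1$ is recovery of whole curves.

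We write $\|\cdot\|_E$ for the supremum norm on $E$. Unless stated otherwise, constants depend only on $d$, $s$ and $B$, and $C$ and $c$ may change from line to line.

### 2.2 Estimation procedure and asymptotic properties

#### *2.2.1 Scan-and-link estimator*

Choose a resolution $\tau\ge\sigma$ and a number $\Lambda\ge\log n$. Let $h$ be the largest power of $1/2$ with $h^s\le\tau/\Lambda$, and suppose that $H\ge h$. Divide $[0,1]^d$ into *cells* $Q$ of side $h$, and let $N_Q$ be the number of $X_i$ in $Q$. Let $\mathcal G\subset\mathcal P$ consist of the polynomials with coefficients in $(\tau/\Lambda)\mathbb Z\cap[-\Lambda,\Lambda]$. Define
$$\psi(u)=\frac{\phi_1^{(2d)}(u)}{\phi_1^{(2d)}(0)},\qquad S_Q(P;t)=\frac1{N_Q}\sum_{X_i\in Q}\psi\Big(\frac{Y_i-P(X_i)}t\Big),\qquad \eta=\Lambda^{4r+1}\tau ,$$
with $S_Q=0$ for an empty cell. For $d=1$, $\psi(u)=(1-u^2)e^{-u^2/2}$. The following steps are carried out in each window.

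**Step 1: scan.** Accept the pair $(Q,P)$, $P\in\mathcal G$, if $S_Q(P;\tau)\ge2^{-d-1}w$.

**Step 2: link.** Join accepted pairs $(Q,P)$ and $(Q',P')$ if the cells touch or coincide and $\|P-P'\|_{Q\cup Q'}\le2\eta$. Keep the connected components that contain a pair over every cell of the window. Let $\hat k$ be their number.

**Step 3: estimate.** For each component kept, and each cell $Q$, let $\hat P_Q$ maximize $S_Q(P;\tau)$ within the component. Set $\hat m=\hat P_Q$ on $Q$. In one cell, compute $S_1=S_Q(\hat P_Q;\tau)$ and $S_2=S_Q(\hat P_Q;2\tau)$. Let $\hat\rho$ be $|S_2/S_1|^{2/(2d+1)}$ truncated to $[1,8/5]$, and put
$$\hat\sigma^2=\frac{4\tau^2(\hat\rho-1)}{4-\hat\rho},\qquad \hat\pi=S_1(1+\hat\sigma^2/\tau^2)^{d+1/2}.\tag{4}$$

No initial value is needed. Under the conditions of Theorem 1 there are at most $n^C$ pairs $(Q,P)$, so the number of operations is polynomial in $n$ for fixed $d$ and $s$.

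#### *2.2.2 One-step refinement*

Suppose that $s\le2$, so that $\mathcal P$ consists of affine functions, and that $f$ is known. Compute the above estimator with $\tau=\sigma$ and $\Lambda=\log n$. Put
$$\epsilon_n=\Big(\frac{k^2\sigma^3}n\Big)^{s/(2s+d)}+(k\sigma^{d+1})^{s/d},\qquad h_1=\Lambda^5\epsilon_n^{1/s},\qquad L=\lceil\Lambda^2\rceil.\tag{5}$$
In the tuning parameters, $k$ may be replaced by $1/w$, which changes only constants.

Let $T$ be the average of $L$ independent uniform variables on $[1,2]$, and let $\chi(u)=E\sin(Tu)$. Let $K$ be the density of the average of $L$ independent uniform vectors on $[-1,1]^d$, and let $K_{h_1}(z)=h_1^{-d}K(z/h_1)$. Define
$$U_x(P)=\frac1n\sum_{i=1}^n\frac{K_{h_1}(X_i-x)}{f(X_i)}\,\chi\Big(\frac{Y_i-P(X_i)}\sigma\Big).$$
For $x\in Q$, the refined estimate is $\tilde m(x)=\hat P_Q(x)+\hat a$, where $\hat a$ minimizes $|U_x(\hat P_Q+a)|$ over $a\in\epsilon_n\mathbb Z\cap[-\sigma/4,\sigma/4]$.

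#### *2.2.3 Asymptotic properties*

Call $m_j$ *isolated* on $W$ if $\|m_i-m_j\|_Q>4\eta$ for all $i\ne j$ and all cells $Q\subset W$. An isolated curve may be crossed by any number of others. It is only required that none of them stays close to it over a whole cell.

**Theorem 1** *Suppose that conditions (C1)–(C3) in the* Appendix *hold, that $n\ge C$, and that*
$$k\le\Lambda^{-d-8}\tau^{-\beta},\qquad n\ge\Lambda^{d+8}\,k(1+k\tau)\,\tau^{-d/s}.\tag{6}$$

(i) *For each $j$ and $W$, the probability that $m_j$ is not isolated on $W$ is at most $\delta=\Lambda^CkH^d\tau^{\kappa-d/s}$.*

(ii) *With probability at least $1-1/n$, the following holds on every window. We have $\hat k\le k$, and the isolated curves correspond to distinct outputs of Step 3, which satisfy*
$$\|\hat m_j-m_j\|_W\le\frac{C\tau}\Lambda,\qquad\Big|\frac{\hat\pi_j}{\pi_j}-1\Big|\le\frac C{\Lambda^2},\qquad|\hat\sigma_j^2-\sigma_j^2|\le\frac{C\tau^2}{\Lambda^2}.$$

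*In particular, $ER(\tau,H)\ge1-\delta-1/n$, and $P(\hat k\ne k)\le k\delta+1/n$ on each window.*

Theorem 1 requires neither knowledge nor smoothness of $f$. The next theorem gives the error of the refined estimate.

**Theorem 2** *Suppose that (C1)–(C3) hold, that $f$ is known, and that $s\le2$, $k\sigma\ge1$ and $n\ge C$. If $\epsilon_n\le\sigma(\log n)^{-A}$ for a sufficiently large constant $A$, then the refined estimator satisfies*
$$ER\{(\log n)^C\epsilon_n,H\}\ge1-\delta-C/\log n .$$

The lower bounds hold already under condition (C4): the design is uniform, $\pi_j=1/k$ and $\sigma_j=\sigma$. The estimator may use this information.

**Theorem 3** *Suppose that (C3) and (C4) hold. Let $0<\epsilon\le1$ and $\lambda=2+\log\{nk/(\sigma\epsilon)\}$. For every $H$ and every estimator there are $g_1,\dots,g_k\in\mathcal H$ such that*
$$ER(\epsilon,H)\le\lambda^C\epsilon^{d/s}\left[H^{-d}+\min\left\{\frac nk,\ \frac{n\epsilon^2}{k^2\sigma^3},\ \frac{\sigma^{-d}+\epsilon^{-d/s}}{k\sigma}\right\}\right].\tag{7}$$

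The last entry of the minimum does not involve $n$. Thus, if $k=\sigma^{-b}$ with $b>\beta$ and $\sigma\to0$, resolving a fixed fraction of whole curves requires $n\ge\exp(\sigma^{-c})$ for some $c=c(b,d,s)>0$.

To combine the three theorems, call an accuracy $\epsilon$ *attainable* if some estimator has $ER(\epsilon,H)\to1$ uniformly under (C1)–(C3). Call it *unattainable* if, under (C3) and (C4), every estimator has $ER(\epsilon,H)\to0$ for some choice of the $g_j$.

**Corollary 1** *Let $k\to\infty$, with $k^{-1/a}\le\sigma\le k^{-a}$ and $n\le k^{1/a}$ for a fixed $a>0$. Put $\tau=\max(\sigma,1/k)$ and $n^*=k^2\tau^{1-d/s}$. Take $H=1$ if $s\ge2+2/(d+1)$. Otherwise let $H$ be the smallest power of $1/2$ exceeding $\tau^{1/s}(\log k)^{A_0}$. There are constants $A_0$ and $A$ for which the following hold.*

(i) *If $k\le\sigma^{-\beta}(\log k)^{-A}$ and $n\ge n^*(\log k)^A$, then $\tau$ is attainable.*

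(ii) *If $k\ge\sigma^{-\beta}(\log k)^{A}$ or $n\le n^*(\log k)^{-A}$, then $\tau$ is unattainable.*

(iii) *Suppose that $s\le2$, $f$ is known, $k\sigma\ge(\log k)^A$ and $\epsilon_n\le\sigma(\log k)^{-A}$. Then $\epsilon_n(\log k)^A$ is attainable and $\epsilon_n(\log k)^{-A}$ is unattainable.*

When $k\sigma\ge1$,
$$\epsilon_n/\sigma=(n^*/n)^{s/(2s+d)}+(k\sigma^\beta)^{s/d}.\tag{8}$$
Up to logarithms, the restriction on $\epsilon_n$ in part (iii) therefore says only that the curves can be resolved.

### 2.3 Hypothesis testing

Consider the choice between
$$H_0:\ \text{there are }k\text{ components},\qquad H_1:\ \text{there are }k+1\text{ components}.$$
Under (6), the estimate $\hat k$ with $H=1$ decides correctly with probability tending to one whenever $\Lambda^Ck^2\tau^{\kappa-d/s}\to0$. For $s\ge7$, (3) shows that this holds throughout the range of Corollary 1(i), for $A$ large enough. The next theorem shows that, for overlapping components and $s\ge d$, no method succeeds with a sample smaller by a logarithmic factor.

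**Theorem 4** *Suppose that $s\ge d$, and that (C3) and (C4) hold under each hypothesis. Let $k\to\infty$ with*
$$\frac{(\log k)^2}k\le\sigma\le(\log k)^{-2s},\qquad n\le\frac{k^2\sigma^{1-d/s}}{(\log k)^7}.$$

(i) *For every test, the sum of the two error probabilities, each maximized over the $g_j\in\mathcal H$, is at least $1-o(1)$.*

(ii) *Under $H_1$, for every estimator there are $g_j\in\mathcal H$ such that $ER\{(\log k)^{-2s-4},1\}\to0$.*

Where Theorem 4 and Corollary 1(i) both apply with $H=1$, the transition is abrupt. Multiplying the sample size by a power of $\log k$ lowers the error from at least a negative power of $\log k$ to a negative power of $k$.

## 3 Examples

The following examples evaluate the bounds, ignoring logarithmic factors. They are not simulations.

*Example 1 (Twice differentiable curves)* Take $d=1$ and $s=2$, as in Xiang and Yao (2018). Up to $\sigma^{-3/2}$ curves can be resolved. When $k\sigma\gg1$, this takes $k^2\sigma^{1/2}$ observations, and Theorem 1 allows windows of length up to $1/(k\sigma)$. With a known design density, the optimal error is
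$$(k^2\sigma^3/n)^{2/5}+k^2\sigma^4 .$$
If the labels were observed, the usual rate would be $(k\sigma^2/n)^{2/5}$. Losing them multiplies the effective noise variance by $k\sigma$, the number of overlapping curves, and adds the floor $k^2\sigma^4$. For $k=\sigma^{-5/4}$, recovery starts at $n=\sigma^{-2}$. The error then decreases until $n=\sigma^{-13/4}$, and stays at $\sigma^{3/2}$ for every larger polynomial sample size.

*Example 2 (Smoother curves)* For $d=1$ and $s=3$, whole curves are resolved up to $k=\sigma^{-5/3}$. If $k=\sigma^{-3/2}$, a typical observation is within one standard deviation of about $k^{1/3}$ curves. Nevertheless $k^{14/9}$ observations suffice, and Theorem 4 applies to smaller samples. For $s=7$, all the curves and their exact number are recovered up to $k=\sigma^{-13/7}$.

*Example 3 (Several covariates)* For $s=3$, the largest number of curves is $\sigma^{-1-2d/3}$. Each additional covariate multiplies this number by $\sigma^{-2/3}$. For a given $k\ge1/\sigma$, it multiplies the required sample size by $\sigma^{-1/3}$.

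## 4 Discussion

For generic curves, we have found how many components model (1) can resolve and how many observations this takes, up to logarithmic factors. Some restriction such as (2) is needed, since constant curves reduce (1) to a mixture without covariates.

Several questions remain open. For $s<2+2/(d+1)$, our bounds match only on small windows, and we do not know how many whole curves can be labelled consistently. The lower bound of order $\epsilon_n$ holds for all $s>1$, but we attain it only for $s\le2$ with a known design density. The condition $s\ge7$ for determining $k$ is sufficient, and we do not claim that it is necessary. The estimators use $s$, their running time has a large exponent, and the logarithmic factors have not been optimized. Our results do not say whether the backfitting and EM-type procedures of Xiang and Yao (2018) can be modified to reach the same limits.

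## Appendix

### Technical conditions

(C1) $B^{-1}\le f\le B$ on $[0,1]^d$.

(C2) $w\le\pi_j\le Bw$ and $0<\sigma_j\le\sigma\le1$ for all $j$.

(C3) $s>1$, and the curves have the form (2) with nonrandom $g_j\in\mathcal H$.

(C4) $f\equiv1$, the proportions are equal, and $\sigma_j=\sigma\le1$ for all $j$.

We use two standard inequalities. If $Z_i$ are independent, $|Z_i|\le b$ and $\sum EZ_i^2\le v$, Bernstein's inequality gives
$$P\Big\{\Big|\sum(Z_i-EZ_i)\Big|>\Lambda\sqrt{2v}+2b\Lambda^2\Big\}\le2e^{-\Lambda^2}.\tag{9}$$
If $p$ is a polynomial of degree at most $q$, and $E$ is a measurable subset of a convex body $D\subset\mathbb R^d$, then (Brudnyi and Ganzburg 1973)
$$\|p\|_D\le(4d|D|/|E|)^q\,\|p\|_E .\tag{10}$$
In the proofs of Theorems 1 and 2, "with high probability" means outside an event of probability at most $n^Ce^{-\Lambda^2/8}$. This property is preserved by intersecting $n^C$ events.

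The following lemma expresses the cancellation at crossings. It is essentially the Plancherel formula for the ridgelet transform (Candès 1999).

**Lemma 1** *Let $(\zeta_0,\zeta)$ be standard normal in $\mathbb R\times\mathbb R^d$, let $t>0$, and let $\varphi$ be integrable on $\mathbb R\times\mathbb R^d$. Put $V=\iint\varphi(u,z)e^{iu(\zeta_0+\zeta^Tz)/t}\,dz\,du$. Then*
$$|EV|\le\iint|\varphi|\,e^{-u^2/(2t^2)}\,dz\,du,\qquad E|V|^2\le Ct^{d+1}\iint|\varphi|^2|u|^{-d}\,dz\,du .$$

*Proof.* Integrating over $\zeta_0$ gives the first bound. For the second, put $\Phi(u,\zeta)=\int\varphi(u,z)e^{iu\zeta^Tz/t}dz$. Plancherel's theorem gives
$$\int|V|^2d\zeta_0=2\pi t\int|\Phi|^2du,\qquad\int|\Phi|^2d\zeta=(2\pi t/|u|)^d\int|\varphi|^2dz .$$
The result follows because the normal density is bounded. □

*Proof of Theorem 1.* By (6), $\tau\le1/\Lambda$, and $k$, $\Lambda$ and $1/\tau$ are at most $n^C$. Hence there are at most $n^C$ pairs $(Q,P)$. Since $h^{-1}\le2(\Lambda/\tau)^{1/s}$,
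$$k\tau^{d+1}h^{-d}\le C\Lambda^{-8},\qquad nh^d\ge c\Lambda^8k(1+k\tau).\tag{11}$$
Let $Q^*$ be the union of $Q$ and the cells touching it. Let $\mu_Q$ be the law of $X$ given $X\in Q$; its density is at most $B^2h^{-d}$. For $P\in\mathcal P$, Taylor expansion of $g_j$ at the centre $x_Q$ of $Q$ gives
$$m_j-P=p+e,\qquad p\in\mathcal P,\quad\|e\|_{Q^*}\le C\tau/\Lambda.\tag{12}$$
By (10),
$$\mu_Q(|p|\le u)\le C(u/\|p\|_{Q^*})^{1/r},\qquad u>0.\tag{13}$$

*Part (i).* Suppose that $\|m_i-m_j\|_Q\le4\eta$. The Taylor polynomial of $m_i-m_j$ at $x_Q$ is then at most $5\eta$ in absolute value on $Q$. By equivalence of norms on $\mathcal P$, its coefficient of $(x-x_Q)^\alpha$ is at most $C\eta h^{-|\alpha|}\le\Lambda^C\tau^{1-|\alpha|/s}$ in absolute value.

Given $\xi_i$, the vector of these coefficients is an affine function of $\xi_j$ with determinant $\pm1$, so its density is at most one. The event therefore has probability at most $\Lambda^C\tau^\kappa$. Summing over $i$ and over the $(H/h)^d$ cells of $W$ proves (i).

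*The expected score.* The function $\psi$ is the characteristic function of the density $\nu(u)\propto u^{2d}e^{-u^2/2}$. It satisfies
$$|\psi(u)|\le\min(1,Ce^{-u^2/4}),\qquad c\min(u^2,1)\le1-\psi(u)\le Cu^2.\tag{14}$$
Fix $Q$, $P\in\mathcal G$ and $t\in\{\tau,2\tau\}$. Given $\xi$ and $N_Q>0$, the mean of $S_Q(P;t)$ is $\sum_j\pi_jV_j$, where
$$\begin{aligned}V_j&=\iint\nu(u)\,e^{-u^2\sigma_j^2/(2t^2)}\,e^{iu(m_j-P)/t}\,d\mu_Q\,du\\&=\Big(1+\frac{\sigma_j^2}{t^2}\Big)^{-d-1/2}\int\psi\Big(\frac{m_j-P}{(t^2+\sigma_j^2)^{1/2}}\Big)d\mu_Q.\end{aligned}\tag{15}$$
The $V_j$ are independent. Apply Lemma 1 conditionally on the $\xi_{j\alpha}$ with $|\alpha|\ge2$. This gives
$$|EV_j|\le C\tau^{2d+1},\qquad EV_j^2\le C\tau^{d+1}h^{-d}.$$
Put $Z_j=k\pi_jV_j1\{|V_j|\le\Lambda^{-4}\}$, so that $|Z_j|\le B\Lambda^{-4}$. By (11),
$$\sum EZ_j^2\le C\Lambda^{-8},\qquad\sum|EZ_j|\le B\sum(|EV_j|+\Lambda^4EV_j^2)\le C\Lambda^{-4}.$$
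By (9), $|\sum Z_j|\le C\Lambda^{-2}$ with high probability.

*The sampling error.* Given $\xi$, one summand of $S_Q(P;t)$ has second moment $\sum\pi_jM_j$, where $M_j\in[0,1]$ is its second moment under component $j$. The $M_j$ are independent. Integrating over the intercept gives $EM_j\le t\int\psi^2\le C\tau$. Thus (9) and (11) give, with high probability,
$$\sum\pi_jM_j\le C\Lambda^2(1+k\tau)/k,\qquad N_Q\ge c\Lambda^8k(1+k\tau).$$
Applying (9) conditionally on $\xi$ and $N_Q$, the score is within $C\Lambda^{-2}/k$ of its mean. Hence, with high probability, simultaneously for all $Q$, $P$ and $t$,
$$\Big|S_Q(P;t)-\sum_{j:\,|V_j|>\Lambda^{-4}}\pi_jV_j\Big|\le Cw\Lambda^{-2}.\tag{16}$$
Let $\mathcal E$ be the event that (16) holds and all $|\xi_{j\alpha}|\le\Lambda/2$. It has probability at least $1-1/n$, and we now work on it.

*The graph.* Say that $m_j$ is *near* $(Q,P)$ if $\|m_j-P\|_{Q^*}\le\eta$. By (12)–(15),
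$$|V_j|\le C\int e^{-p^2/(40\tau^2)}d\mu_Q\le C(\tau/\|p\|_{Q^*})^{1/r}.$$
So $|V_j|>\Lambda^{-4}$ implies $\|m_j-P\|_{Q^*}\le C\Lambda^{4r}\tau\le\eta$. By (16), every accepted pair has a near curve.

Two accepted pairs over touching or equal cells are joined if they share a near curve. Considering the pairs over one fixed cell, we see that $\hat k\le k$. Conversely, if $(Q,P)$ and $(Q',P')$ are joined and have near curves $m_j$ and $m_i$, then $\|m_i-m_j\|_Q\le4\eta$.

Let $m_j$ be isolated on $W$. If it is near $(Q,P)$ with $Q\subset W$, then no other curve is, and (16) gives
$$|S_Q(P;t)-\pi_jV_j|\le Cw\Lambda^{-2}.\tag{17}$$
Rounding the coefficients of the Taylor polynomial of $m_j$ gives $P_Q\in\mathcal G$ with $\|m_j-P_Q\|_{Q^*}\le C\tau/\Lambda$. By (14), (15) and (17), $S_Q(P_Q;\tau)\ge2^{-d-1/2}w(1-C\Lambda^{-2})$, so this pair is accepted.

The accepted pairs to which $m_j$ is near therefore cover every cell of $W$ and form a connected set. By isolation, they are joined to no other pair. They form one of the components kept, and different isolated curves give different components.

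*The errors.* In this component, compare the scores of $\hat P_Q$ and $P_Q$. Using (14), (15) and (17),
$$\int\min\{(m_j-\hat P_Q)^2/\tau^2,1\}\,d\mu_Q\le C\Lambda^{-2}.$$
By Markov's inequality, $|m_j-\hat P_Q|\le C\tau/\Lambda$ on a set of $\mu_Q$-measure at least $1/2$. Then (12) and (13) give
$$\|m_j-\hat P_Q\|_{Q^*}\le C\tau/\Lambda.\tag{18}$$
Consequently $S_Q(\hat P_Q;t)=\pi_j(1+\sigma_j^2/t^2)^{-d-1/2}\{1+O(\Lambda^{-2})\}$ for both values of $t$. With $v=\sigma_j^2/\tau^2\in[0,1]$, we obtain $\hat\rho=(1+v)/(1+v/4)+O(\Lambda^{-2})$. Formula (4) inverts these relations by maps that are Lipschitz on the relevant ranges. This proves (ii). □

*Proof of Theorem 2.* For large $A$, (8) implies (6), and $h_1\le h\le1/\Lambda$. Also $\sigma\ge1/k\ge1/n$ and $\epsilon_n\ge\sigma^s$. From (5),
$$kL^{d+1}\sigma^{d+1}h_1^{-d}\le C/\Lambda,\qquad nh_1^d\ge k^2\sigma^3/\epsilon_n^2.\tag{19}$$
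The density $f_T$ of $T$ is at most $L$, and $K\le L^d$. Writing $\hat K$ for the characteristic function of $K$, we have
$$|\chi(u)|\le\min\{1,(2L/|u|)^L\},\qquad|\hat K(z)|\le(L/|z|_\infty)^L.$$

Fix $x$ at distance at least $h_1$ from the boundary of $[0,1]^d$. Let $t_l$ be the tangent plane of $m_l$ at $x$. With $\varepsilon$ standard normal, define
$$\chi_l(u)=E\chi(u+\sigma_l\varepsilon/\sigma),\qquad\Gamma_l(F)=\int K_{h_1}(z-x)\,\chi_l\{F(z)/\sigma\}\,dz .$$
Then $E\{U_x(P)\mid\xi\}=\sum_l\pi_l\Gamma_l(m_l-P)$. Fix one of the at most $n^C$ affine functions $P$ at which the estimator could evaluate $U_x$.

*Replacing curves by tangent planes.* The difference $m_l-t_l$ is nonrandom, and is at most $Ch_1^s$ in absolute value on the support of the kernel. The variables $D_l=\Gamma_l(m_l-P)-\Gamma_l(t_l-P)$ are independent. Each is the imaginary part of a variable as in Lemma 1, with $t=\sigma$ and
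$$|\varphi(u,z)|\le C(h_1^s/\sigma)f_T(u)K_{h_1}(z-x).$$
Hence $|D_l|\le Ch_1^s/\sigma$, and $\sum ED_l^2\le C(h_1^s/\sigma)^2$ by (19). Since $k\le\sigma^{-d-1}$, we also have $\sum|ED_l|\le Cke^{-1/(2\sigma^2)}h_1^s/\sigma\le Ch_1^s/\sigma$. By (9), $|\sum\pi_lD_l|\le\Lambda^C\epsilon_n/(k\sigma)$ with high probability.

*The sampling error.* A summand of $U_x(P)$ is bounded by $BL^dh_1^{-d}$. Given $\xi$, its second moment is at most $BL^dh_1^{-d}\sum\pi_lM_l$, where
$$M_l=\int K_{h_1}(z-x)\,E_\varepsilon\chi^2\Big(\frac{m_l(z)+\sigma_l\varepsilon-P(z)}\sigma\Big)dz\in[0,1].$$
The $M_l$ are independent and $EM_l\le\sigma\int\chi^2\le CL\sigma$. Since $k\sigma\ge1$, (9) gives $\sum\pi_lM_l\le CL\sigma$ with high probability. A second application of (9) bounds the sampling error by
$$\Lambda^C\big[\{\sigma/(nh_1^d)\}^{1/2}+1/(nh_1^d)\big]\le2\Lambda^C\epsilon_n/(k\sigma),$$
where we used (19), $\epsilon_n\le\sigma$ and $k\sigma\ge1$. Thus, with high probability, for all the functions $P$ considered,
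$$\Big|U_x(P)-\sum_l\pi_l\Gamma_l(t_l-P)\Big|\le\Lambda^C\epsilon_n/(k\sigma).\tag{20}$$

*The tangent planes.* If $(t_l-P)(z)=\theta+\gamma^T(z-x)$, the symmetry of $K$ gives
$$\Gamma_l(t_l-P)=E_T\big\{e^{-T^2\sigma_l^2/(2\sigma^2)}\sin(T\theta/\sigma)\,\hat K(Th_1\gamma/\sigma)\big\}.\tag{21}$$
If $|\gamma|_\infty\ge3L\sigma/h_1$, this is at most $3^{-L}$ in absolute value. If $|\gamma|_\infty<3L\sigma/h_1$ and $|\theta|\ge(3d+7)L\sigma$, then $|t_l-P|\ge7L\sigma$ on the support of the kernel. In that case the absolute value is at most $3^{-L}+P(|\varepsilon|>L)$. Both bounds are smaller than the right side of (20).

Suppose that $\mathcal E$ holds, $x\in Q\subset W$, and $m_j$ is isolated on $W$. By (18), each $P=\hat P_Q+a$ with $|a|\le\sigma/4$ is within $\sigma/2$ of $t_j$ on $x+[-h_1,h_1]^d$. Equivalently, $|\theta|+h_1|\gamma|_1\le\sigma/2$ for $l=j$. Every $l\ne j$ is then covered by one of the two cases above, unless
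$$|m_l(x)-m_j(x)|\le CL\sigma\quad\text{and}\quad|\nabla m_l(x)-\nabla m_j(x)|_\infty\le CL\sigma/h_1 .$$
The vector $(m_l(x),\nabla m_l(x))$ has a density bounded by one and is independent of $m_j$. By (19), the probability that this exception occurs for some $l\ne j$ is at most $C/\Lambda$.

For $l=j$, (21) gives $c|\theta|/\sigma\le|\Gamma_j(t_j-P)|\le2|\theta|/\sigma$, where $\theta=m_j(x)-P(x)$. Some value of $a$ in the grid has $|\theta|\le\epsilon_n$. Outside the exceptional events, (20) and the definition of $\hat a$ therefore give $|\tilde m_j(x)-m_j(x)|\le\Lambda^C\epsilon_n$.

Finally, the excluded boundary layer has volume at most $C/\Lambda$. Integrate over $x$ and apply Markov's inequality to the volume on which the error bound fails. This removes an expected proportion at most $C/\Lambda$ of the pairs $(j,W)$, in addition to the proportion $\delta+1/n$ from Theorem 1. □

*Proof of Theorem 3.* Let $b(u)=\prod_{i=1}^d\{u_i(1-u_i)\}^{r+1}$ on $[0,1]^d$, and $b=0$ elsewhere. Let $\ell$ be the smallest integer power of two with $\ell^s\ge C_0\epsilon$, where $C_0$ is a large constant. If $\ell>H$, the right side of (7) exceeds one for large $C$. So assume $\ell\le H$.

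Divide $[0,1]^d$ into cubes $Q=a_Q+[0,\ell]^d$, and set
$$g_\omega(x)=c_0\ell^s\sum_Q\omega_Q\,b\{(x-a_Q)/\ell\},\qquad\omega_Q\in\{0,1\}.$$
The derivatives of $b$ of order $r$ are Lipschitz, so $g_\omega\in\mathcal H$ for a small constant $c_0$. Take $g_j=g_{\omega_j}$, with all the $\omega_{jQ}$ independent and uniform. It suffices to bound $ER$ averaged over $\omega$.

*Reduction to mutual information.* Let $\omega_{jW}$ consist of the $N=(H/\ell)^d$ bits of curve $j$ in $W$. Suppose that one function is $\epsilon$-accurate on $W$ for both $g_\omega+p$ and $g_{\omega'}+p'$, where $p,p'\in\mathcal P$. Their difference is then at most $2\epsilon$ in absolute value on four fifths of $W$.

On a cube where $\omega_Q\ne\omega'_Q$, the difference is a polynomial of bounded degree. Its supremum norm is at least $c\ell^s$, because $b$ has positive distance from $\mathcal P$. By (10), for large $C_0$ its absolute value exceeds $2\epsilon$ on four fifths of that cube. So $\omega$ and $\omega'$ differ in at most $N/4$ cubes of $W$.

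By Hoeffding's inequality, a list of at most $k$ functions is thus compatible with at most $k2^Ne^{-N/8}$ values of $\omega_{jW}$. If $q_{jW}$ is the probability that the pair $(j,W)$ is recovered, the conditional entropy of $\omega_{jW}$ given the data is at most $\log(2k)+N\log2-q_{jW}N/8$. Therefore
$$q_{jW}N/8\le I(\omega_{jW};\text{data})+\log(2k).$$
The $\omega_{jW}$ are independent, so these mutual informations sum to at most $I=I(\omega;\text{data})$. Averaging over $(j,W)$ gives
$$ER(\epsilon,H)\le C\epsilon^{d/s}\{H^{-d}\log(2k)+I/k\}.\tag{22}$$
This holds however the data are generated from $(\omega,\xi)$. We now obtain the three entries in (7).

*First bound.* The variance of $Y$ given $X$ is at most $C$. The differential entropy of $Y$ given $X$ and the curves is at least that of $N(0,\sigma^2)$. The observations are independent given the curves, so $I\le n\log(C/\sigma)\le Cn\lambda$.

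*Second bound.* Let $p$ now denote the density (1), and put $\bar p=E(p\mid\xi)$. Since $\omega$ is independent of $\xi$, and the Kullback–Leibler divergence is at most the $\chi^2$ divergence,
$$I\le I(\omega;\text{data}\mid\xi)\le nE\iint\frac{\operatorname{Var}(p\mid\xi)}{\bar p}\,dx\,dy .$$
Given $\xi$, $x$ and $y$, the variables $\phi_\sigma\{y-m_j(x)\}$ are independent, and each takes two equally likely values $u_j$ and $v_j$. As $(u-v)^2\le2(u+v)(\sqrt u-\sqrt v)^2$, the integrand is at most $k^{-1}\max_j(\sqrt{u_j}-\sqrt{v_j})^2$.

The two possible values of $m_j(x)$ differ by at most $C\epsilon$. They lie in $[-M,M]$, where $M=1+C\max|\xi_{j\alpha}|$ and $EM\le C\lambda$. Moreover $|(\sqrt{\phi_\sigma})'(z)|\le C\sigma^{-3/2}e^{-z^2/8}$. The maximum is therefore at most $C\epsilon^2\sigma^{-3}e^{-(|y|-M)_+^2/4}$, and $I\le Cn\lambda\epsilon^2/(k\sigma^3)$.

*Third bound.* We use a covering argument in the manner of Yang and Barron (1999). Put $\delta_0=e^{-(d+1)\lambda}$. Outside an event of probability $\delta_0$, all $|\xi_{j\alpha}|\le C\lambda$, and then all curves and their gradients are bounded by $C\lambda$.

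Refine the cubes $Q$ to cubes of side comparable to $\min(\ell,\sigma/\lambda)$. On each of them, every such curve is a polynomial of bounded degree with oscillation at most $\sigma$. Cover a sufficiently large range $|y|\le C\lambda$ by intervals of length $\sigma$.

On each resulting box, $\{y-m_j(x)\}/\sigma$ stays within distance two of its value at the centre. Fourier inversion gives $|\phi_1^{(q)}|\le(2^qq!)^{1/2}$. The Taylor expansion of $\phi_1$ of degree $q-1$ at that value therefore has error at most $(8^q/q!)^{1/2}$. Take $q=\lceil C\lambda\rceil$ with $C$ large.

It follows that each component density, and hence $p$, is within $\delta_0$ in $L^1$ of a fixed linear space. This space consists of the functions that are polynomials of degree at most $C\lambda$ on each box and vanish elsewhere. Its dimension is
$$N_0\le\lambda^C(\sigma^{-d}+\epsilon^{-d/s})/\sigma .$$
Its ball of radius two can be covered by $(5/\delta_0)^{N_0}$ balls of radius $\delta_0$. So there are at most this many probability densities such that each $p$ under consideration is within $4\delta_0$ of one of them.

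Generate the data from that density instead of $p$, choosing a fixed one on the exceptional event. This changes $ER$ by at most $3n\delta_0\le3\epsilon^{d/s}$. In the modified experiment $I\le N_0\log(5/\delta_0)$, and (22) gives the last entry in (7). □

*Proof of Corollary 1.* For the upper bounds take $\Lambda=\log n$. Both $\Lambda$ and $\lambda$ are $O(\log k)$ in the cases considered. Choose $A_0$ so that $\lambda^C\tau^{d/s}H^{-d}\to0$; when $H=1$ this is automatic. By (3) and the choice of $H$,
$$\delta=O\{(\log k)^{C+dA_0}k\tau^\beta\}.$$
Here $k\tau^\beta$ is either $k\sigma^\beta$ or $k^{1-\beta}$, and $\beta>1$. Also $k(1+k\tau)\tau^{-d/s}\le2n^*$. Part (i) follows from Theorem 1 for large $A$.

For (ii), take $\epsilon=\tau$ in (7). After multiplication by $\tau^{d/s}$, the first entry equals $n/n^*$ if $\tau=1/k$, and the second equals $n/n^*$ if $\tau=\sigma$. If $k\ge\sigma^{-\beta}$, then $\tau=\sigma$ and the third is at most $2/(k\sigma^\beta)$.

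The upper bound in (iii) follows from Theorem 2 and (8). For the lower bound, take $\epsilon=\epsilon_n(\log k)^{-A}$. If the first term of $\epsilon_n$ is the larger, the second entry of (7), multiplied by $\epsilon^{d/s}$, is at most $C(\log k)^{-2A}$. Otherwise the third, so multiplied, is at most $C(\log k)^{-Ad/s}+1/(k\sigma)$. □

*Proof of Theorem 4.* We use the second moment method (Ingster and Suslina 2003). As for directed polymers (Bolthausen 1989), the second moment is controlled by the overlap of two independent curves. In this proof $\lambda=\log k$.

*The prior.* Let $J$ be the smallest integer with $2^{-Js}\le\sigma$, so that $J\le C\lambda$. With $b$ as in the proof of Theorem 3, let the $g_j$ be independent copies of
$$G(x)=\lambda^{-3}\sum_{l=0}^J2^{-ls}\sum_{\nu\in\mathbb Z^d}z_{l\nu}\,b\{(2^lx-\nu)/2\},$$
where the $z_{l\nu}$ are independent standard normal variables. At most $k^C$ coefficients affect the curves on $[0,1]^d$. With probability tending to one, all of them and all $\xi_{j\alpha}$ are at most $\lambda$ in absolute value. Each level then has Hölder norm at most $C\lambda^{-2}$, so all $g_j\in\mathcal H$. It therefore suffices to prove both assertions on average under this prior. Let $\Pi$ be the resulting law of one curve.

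Level $l$ has two properties that we need. First, its standard deviation at every $x$ is at least $c\lambda^{-3}2^{-ls}$, since $2^lx-\nu\in[1/2,3/2]^d$ for some $\nu$. Second, divide the dyadic cubes of side $2^{-l}$ into $2^d$ classes by the parity of their indices. Within a class, different cubes involve disjoint sets of the $z_{l\nu}$.

*The overlap.* Let $m$ and $m'$ be independent draws from $\Pi$. Put $\Delta=m-m'$ and $O=\int\phi_{\sqrt2\sigma}\{\Delta(x)\}dx$. We claim that
$$Ee^{\gamma O}\to1,\qquad\text{where }\gamma=\lambda^{-6}\sigma^{1-d/s}.\tag{23}$$
For $-1\le l\le J$, let $\Delta_l$ consist of the polynomial part of $\Delta$ and its levels up to $l$. Let $\mathcal F_l$ be generated by their coefficients. Define
$$v_l^2(x)=2\sigma^2+\operatorname{Var}\{\Delta(x)-\Delta_l(x)\},\qquad O_l=\int\phi_{v_l(x)}\{\Delta_l(x)\}\,dx .$$
Then $O_J=O$, and $E(O_l\mid\mathcal F_{l-1})=O_{l-1}$ by convolution of normal densities. Also $v_l\ge c\lambda^{-3}2^{-ls}$. For $l<J$ this follows from the variance of level $l+1$, and for $l=J$ from the definition of $J$.

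For $l\ge0$, write $O_l=\sum_QO_{lQ}$, summing over the dyadic cubes of side $2^{-l}$. Since $s\ge d$,
$$0\le O_{lQ}\le C\lambda^32^{l(s-d)}\le C\lambda^3\sigma^{d/s-1}.$$
Thus $2^dtO_{lQ}\le\eta_0:=C\lambda^{-3}$ for $0\le t\le2\gamma$. Given $\mathcal F_{l-1}$, the terms in one parity class are independent. Apply Hölder's inequality across the classes, and use $e^u\le1+(1+\eta_0)u$ on $[0,\eta_0]$. This gives
$$E(e^{tO_l}\mid\mathcal F_{l-1})\le\exp\{(1+\eta_0)tO_{l-1}\}.$$
For large $k$ we have $(1+\eta_0)^{J+1}\le2$, so this inequality can be iterated from $t=\gamma$. Since $O_{-1}\le C\lambda^3$, we get $1\le Ee^{\gamma O}\le\exp(C\gamma\lambda^3)\to1$. This proves (23).

*The background.* Fix a large $M$, and let $p_0$ be the equally weighted mixture density of $m_1,\dots,m_k$. With probability tending to one,
$$p_0\ge c_M>0\quad\text{on }[0,1]^d\times[-M-1,M+1],\tag{24}$$
where $c_M$ depends on $M$. To see this, take a grid of mesh $\sigma/\lambda^2$, which has polynomially many points. At each point $(x,y)$, the number of $j\le k$ with $|m_j(x)-y|\le\sigma$ is binomial. Its mean is at least $c'_Mk\sigma\ge c'_M\lambda^2$. By Chernoff's bound, all these counts exceed half their means with probability tending to one. All gradients are at most $C\lambda$ with probability tending to one. Then every point of the region has at least $c'_Mk\sigma/2$ curves within $3\sigma$, which proves (24).

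Condition on $m_1,\dots,m_k$ satisfying (24), and reveal them to the estimator. Under $H_0$, the data have law $P_0=p_0^{\otimes n}$. Under $H_1$ there is one further curve $m$, and we make two modifications.

First, we draw $m$ from $\Pi_M$, the law $\Pi$ conditioned on $\sup|m|\le M$. The cost in total variation is at most $1/2$ for large $M$, and tends to zero as $M\to\infty$, apart from a term that vanishes as $k\to\infty$. Second, we replace the noise density of this component by $\tilde\phi$, the density $\phi_\sigma$ conditioned on $[-1,1]$. This costs at most $2ne^{-1/(2\sigma^2)}\to0$, and $\tilde\phi\le2\phi_\sigma$.

Let $\mathcal L_m$ be the resulting likelihood ratio with respect to $P_0$. For $m,m'$ bounded by $M$ and for large $k$, (24) gives
$$\begin{aligned}E_0\mathcal L_m\mathcal L_{m'}&=\Big[1+\frac1{(k+1)^2}\Big\{\iint\frac{\tilde\phi(y-m(x))\,\tilde\phi(y-m'(x))}{p_0}\,dx\,dy-1\Big\}\Big]^n\\&\le\exp\Big(\frac{4nO}{c_Mk^2}\Big)\le e^{\gamma O/2}.\end{aligned}\tag{25}$$

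*Part (i).* We have $\Pi_M\le2\Pi$. By (23) and (25),
$$E_0\Big(\int\mathcal L_m\,d\Pi_M\Big)^2-1\le4E(e^{\gamma O}-1)\to0 .$$
The total variation distance between the two laws of the data therefore tends to zero. Letting $M\to\infty$ proves (i).

*Part (ii).* Put $\epsilon=\lambda^{-2s-4}$, and let $Z$ be the volume of $\{x:|\Delta(x)|\le2\epsilon\}$. Take the smallest $l$ with $2^l\ge\lambda^2$. Then $l\le J$, because $\sigma\le\lambda^{-2s}$.

Consider any translate of the lattice of spacing $2^{1-l}$. It has $N=2^{(l-1)d}\ge\lambda^2/2$ points in $[0,1)^d$. Given the polynomial parts and all levels other than $l$, the values of $\Delta$ at these points are independent normal variables with standard deviation at least $c\lambda^{-2s-3}$. Each lies in $[-2\epsilon,2\epsilon]$ with probability at most $C/\lambda$.

The average over translates of the number of such points is $NZ$. Jensen's inequality gives $Ee^{NZ}\le e^{CN/\lambda}$, and so $P(Z\ge4/5)\le e^{-\lambda^2/4}$ for large $k$.

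Let $\mathcal A$ be the set of curves for which a given member of the estimator's list is $\epsilon$-accurate. If $m,m'\in\mathcal A$, then $Z\ge4/5$. By two applications of the Cauchy–Schwarz inequality, (23) and (25), the probability that this member recovers $m$ is
$$E_0\int_{\mathcal A}\mathcal L_m\,d\Pi_M\le\big[4E\{1(Z\ge4/5)\,e^{\gamma O/2}\}\big]^{1/2}\le Ce^{-\lambda^2/16}.$$
The sum over at most $k+1$ members tends to zero. Letting $M\to\infty$, the probability of recovering the last curve in the unmodified model tends to zero. By exchangeability, this probability is the prior average of $ER(\epsilon,1)$. □
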